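\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\makeatletter
\renewcommand{\@seccntformat}[1]{\csname the#1\endcsname.\ }
\makeatother
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\noindent{\Large\bf A proof of the Li--Zheng theorem by symmetry}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} Let $L_1=\xi_1+a_2\xi_2+a_3\xi_3$ and
$L_2=b_2\xi_2+b_3\xi_3+\xi_4$, where the $\xi_j$ are independent real random
variables whose characteristic functions have no zeros, and $\xi_2$, $\xi_3$
have the same distribution. Suppose that the coefficients are nonzero,
$a_2b_2\ne-a_3b_3$, and $(a_2,b_2)\ne(-a_3,-b_3)$. The Li--Zheng theorem, in the
moment-free form due to G.~Feldman, says that the distribution of $(L_1,L_2)$
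then determines that of each $\xi_j$ up to shift. We give a short proof that
uses no logarithms and no theorem on polynomial solutions of functional
equations. It rests on the symmetry of $f(u+v)/(f(u)f(v))$ in $u$ and $v$. The
same quotient gives short proofs of Feldman's analogues for the $p$-adic
numbers, the integers modulo an odd prime, and the rational numbers, under his
conditions on the coefficients.

\section{Introduction}

Kotlarski's lemma \cite{K} recovers the distributions of three independent
random variables with nonvanishing characteristic functions, up to shift, from
the joint distribution of $\xi_1-\xi_3$ and $\xi_2-\xi_3$. With four variables,
two linear forms in general leave a Gaussian factor undetermined; see
C.R.~Rao \cite{Rao}. S.~Li and X.~Zheng \cite{LZ} restored uniqueness for the
forms
$$
L_1=\xi_1+a_2\xi_2+a_3\xi_3,\qquad L_2=b_2\xi_2+b_3\xi_3+\xi_4
$$
by assuming that $\xi_2$ and $\xi_3$ are identically distributed, that second
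moments exist, and that the coefficients satisfy two nondegeneracy conditions.
G.~Feldman \cite{F} simplified the proof and removed the moment assumption. His
version is Theorem \ref{thR} below.

Feldman's proof, the simplest earlier one known to us, passes to logarithms of
characteristic functions. For $a_2b_3\ne a_3b_2$ it invokes the lemma behind the
Skitovich--Darmois theorem \cite[\S 1.5]{KLR}, by which continuous solutions
$\psi_2$, $\psi_3$ of
$$
\psi_2(a_2u+b_2v)+\psi_3(a_3u+b_3v)=A(u)+B(v)
$$
are polynomials of degree at most 2, and then eliminates the quadratic terms.
For $a_2b_3=a_3b_2$ that lemma does not apply. Two further cases arise, one of
which is settled by an iteration. We show that the lemma on polynomials can be
dispensed with: iteration, in the following form, suffices for the whole theorem.

\begin{lemma}\label{le}
Let $F\colon\mathbb R\to\mathbb C$ be continuous at $0$, and let $k$ be a real
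number with $|k|\ne1$. If $F(kt)=F(t)$ for all $t$, then $F$ is constant.
\end{lemma}

\begin{proof}
Replacing $k$ by $1/k$ if necessary, we may assume that $|k|<1$. Then
$F(t)=F(k^nt)\to F(0)$ as $n\to\infty$.
\end{proof}

The new step is to express the problem through the Cauchy quotient
$f(u+v)/(f(u)f(v))$ and to interchange $u$ and $v$. This shows that the quotient
is invariant under dilation by $a_3b_3/(a_2b_2)$, which proves the theorem at
once unless this number equals 1. In that case a linear substitution reveals a
second dilation.

The other ingredients are known. The passage to ratios of characteristic
functions goes back to \cite{K}. Arguments like Lemma \ref{le} occur in \cite{F}
and, for differentiable functions, in \cite[Lemma 2]{LZ}; our description of
\cite{LZ} follows \cite{F} and \cite{PR}. Equation (\ref{wright}) below, with
$g=f$, is the multiplicative form of the equation of Wright-affine functions,
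whose continuous solutions are known \cite{M,MW}; we solve it directly.

Section 2 contains the complete proof for the real line. Sections 3 and 4 are
supplements, in which we derive the uniqueness theorems of \cite{F} for three
other fields.

\section{Random variables on the real line}

Throughout, $L_1$ and $L_2$ are the forms written above. We say that
$(L_1,L_2)$ \emph{determines $\xi_j$ up to shift} if the following holds:
whenever $\eta_1,\dots,\eta_4$ satisfy the same hypotheses as
$\xi_1,\dots,\xi_4$ and give the two forms the same joint distribution, the
distribution of $\eta_j$ is a shift of that of $\xi_j$. A function $f$ is called
\emph{multiplicative} if $f(u+v)=f(u)f(v)$ for all $u$, $v$.

\begin{theorem}[{\cite[Theorem 2.1]{F}}]\label{thR}
Suppose that the real random variables $\xi_1,\dots,\xi_4$ are independent,
their characteristic functions have no zeros, and $\xi_2$, $\xi_3$ have the same
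distribution. If the coefficients $a_2,a_3,b_2,b_3\in\mathbb R$ are nonzero,
$a_2b_2\ne-a_3b_3$, and $(a_2,b_2)\ne(-a_3,-b_3)$, then $(L_1,L_2)$ determines
every $\xi_j$ up to shift.
\end{theorem}

\begin{proof}
Put $\alpha=a_3/a_2$ and $\beta=b_3/b_2$. The conditions on the coefficients
read $\alpha\beta\ne-1$ and $(\alpha,\beta)\ne(-1,-1)$.

1. Take $\eta_1,\dots,\eta_4$ as above and put
$f_j(y)=\mathbf E[e^{i\eta_jy}]/\mathbf E[e^{i\xi_jy}]$. These functions are
continuous, have no zeros, and satisfy $f_j(0)=1$ and
$f_j(-y)=\overline{f_j(y)}$. By independence, equality of the joint
characteristic functions of the forms means that
\begin{equation}\label{basic}
f_1(u)f_2(a_2u+b_2v)f_3(a_3u+b_3v)f_4(v)=1.
\end{equation}
On the axes $v=0$ and $u=0$ this gives
\begin{equation}\label{axes}
f_1(u)f_2(a_2u)f_3(a_3u)=1,\qquad f_2(b_2v)f_3(b_3v)f_4(v)=1.
\end{equation}
Divide (\ref{basic}) by both equations (\ref{axes}) and replace $(u,v)$ by
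$(u/a_2,v/b_2)$. We obtain
\begin{equation}\label{key}
C_2(u,v)\,C_3(\alpha u,\beta v)=1,\qquad\text{where}\quad
C_j(u,v)=\frac{f_j(u+v)}{f_j(u)f_j(v)}.
\end{equation}
It suffices to prove that $f_2$ and $f_3$ are multiplicative. Indeed, so are
then $f_1$ and $f_4$, by (\ref{axes}). A multiplicative $f_j$ satisfies
$|f_j(y)|^2=f_j(y)f_j(-y)=1$, so it is a character $e^{ix_jy}$, and $\eta_j$ is
distributed as $\xi_j+x_j$.

2. By hypothesis $f_2=f_3$ and $C_2=C_3$; denote these functions by $f$ and $C$.
Use (\ref{key}), the symmetry of $C$, then (\ref{key}) and the symmetry again:
$$
C(u,v)=\frac1{C(\alpha u,\beta v)}=\frac1{C(\beta v,\alpha u)}
=C(\alpha\beta v,\alpha\beta u)=C(\alpha\beta u,\alpha\beta v).
$$
If $|\alpha\beta|\ne1$, Lemma \ref{le} applied to $F(t)=C(tu,tv)$ gives
$C(u,v)=C(0,0)=1$. Thus $f$ is multiplicative.

3. There remains the case $\alpha\beta=1$, in which $\alpha\ne-1$. Put
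$\lambda=1/(1+\alpha)$ and $\rho=\alpha/(1+\alpha)$, so that $\lambda+\rho=1$.
At the point $(\lambda u,\rho v)$, equation (\ref{key}) reads
$C(\lambda u,\rho v)C(\rho u,\lambda v)=1$, that is,
\begin{equation}\label{wright}
f(\lambda u+\rho v)f(\rho u+\lambda v)=g(u)g(v),\qquad\text{where}\quad
g(y)=f(\lambda y)f(\rho y).
\end{equation}
Taking $u=v$ gives $(g/f)^2=1$. Since $g/f$ is continuous and equals 1 at $0$,
we have $g=f$. Now fix $s$ and put $F(t)=f(s+t)f(s-t)$. For $u=s+t$ and $v=s-t$,
equation (\ref{wright}) becomes
$$
F((\lambda-\rho)t)=F(t).
$$
As $(\lambda-\rho)^2=1-4\lambda\rho\ne1$, Lemma \ref{le} shows that $F$ is
constant. Hence $f(s+t)f(s-t)=F(s)=f(2s)$ for all $s$ and $t$, and $f$ is
multiplicative.
\end{proof}

\begin{remark}
Both excluded cases are true exceptions. If $\alpha\beta=-1$ and the $\xi_j$ are
nondegenerate centered Gaussian variables, then $L_1$ and $L_2$ are independent.
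A small change in the common variance of $\xi_2$ and $\xi_3$ can therefore be
absorbed by $\xi_1$ and $\xi_4$. If $\alpha=\beta=-1$, the forms do not change
when $(\xi_2,\xi_3)$ is replaced by $(-\xi_3,-\xi_2)$, and a Poisson
distribution gives the counterexample of \cite[Remark 2.3]{F}.
\end{remark}

\section{Random variables in the field of $p$-adic numbers}

Let $X$ be the field $\mathbb Q_p$ with norm $|\cdot|_p$. Let $Y$ be the
character group of its additive group, and write $(x,y)$ for the pairing. The
rule $(x,ay)=(ax,y)$ makes $Y$ a vector space over $X$, topologically isomorphic
to $\mathbb Q_p$ \cite[(25.1)]{HR}. In particular,
\begin{equation}\label{Y}
2Y=Y,\quad\text{and}\quad Y\text{ is a union of compact subgroups.}
\end{equation}
The distribution of an $X$-valued random variable $\xi$ is determined by its
characteristic function $\mathbf E[(\xi,y)]$, $y\in Y$. By Pontryagin duality,
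every continuous character of $Y$ has the form $y\mapsto(x,y)$. So item 1 of the
proof of Theorem \ref{thR} holds for $u,v\in Y$, with $(x,y)$ in place of
$e^{ixy}$. That item needs only that the coefficients be nonzero, and it does not
require $\xi_2$ and $\xi_3$ to have the same distribution. We keep its notation.

\begin{theorem}[{\cite[Theorem 3.2 and Corollary 3.3]{F}}]\label{thP}
Suppose that the $\mathbb Q_p$-valued random variables $\xi_1,\dots,\xi_4$ are
independent, their characteristic functions have no zeros, and
$a_2,a_3,b_2,b_3\in\mathbb Q_p$ are nonzero. Then $(L_1,L_2)$ determines up to
shift
\begin{enumerate}
\item[\rm(I)] every $\xi_j$, if $a_2b_3\ne a_3b_2$;
\item[\rm(II)] $\xi_1$ and $\xi_4$, if $a_2b_3=a_3b_2$;
\item[\rm(III)] every $\xi_j$, if $a_2b_3=a_3b_2$, $|a_2|_p\ne|a_3|_p$, and
$\xi_2$, $\xi_3$ have the same distribution.
\end{enumerate}
\end{theorem}

\begin{proof}
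1. In case (I) we have $\alpha\ne\beta$. We begin with a condensed form of the
classical elimination by finite differences, which is also used in \cite{F}.
Put $H(u,v)=f_2(u+v)f_3(\alpha u+\beta v)$. By (\ref{key}),
$H(u,v)=H(u,0)H(0,v)$. Hence, for $w\in Y$ and $z=(\alpha-\beta)w$,
$$
1=\frac{H(u+w,v-w)\,H(w,-w)}{H(u+w,-w)\,H(w,v-w)}
=C_2(u,v)\,\frac{C_3(\alpha u+z,\beta v)}{C_3(z,\beta v)}.
$$
Together with (\ref{key}) this gives
$C_3(\alpha u+z,\beta v)=C_3(\alpha u,\beta v)C_3(z,\beta v)$. Here $\alpha u$,
$\beta v$, and $z$ are arbitrary. So $C_3$ is multiplicative in its first
argument, and by symmetry in its second. Therefore
$$
\overline{C_3(u,v)}=C_3(-u,-v)=C_3(u,v),\qquad C_3(2u,v)=C_3(u,v)^2>0.
$$
Since $2Y=Y$, the function $C_3(\cdot,v)$ is a continuous homomorphism of $Y$
into the multiplicative group of positive numbers. That group has no nontrivial
compact subgroup, so $C_3=1$ by (\ref{Y}). Then $C_2=1$ by (\ref{key}).

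2. In case (II) we have $\alpha=\beta$, and (\ref{key}) says that
$h(y)=f_2(y)f_3(\alpha y)$ is multiplicative. By (\ref{axes}), so are
$f_1(u)=1/h(a_2u)$ and $f_4(v)=1/h(b_2v)$.

3. In case (III) we have $|\alpha\beta|_p=|\alpha|_p^2\ne1$. Lemma \ref{le} and
item 2 of the proof of Theorem \ref{thR} apply word for word, with $\mathbb Q_p$
and $|\cdot|_p$ in place of $\mathbb R$ and $|\cdot|$.
\end{proof}

\section{Random variables in the field of integers modulo an odd prime and in
the field of rational numbers}

Now let $X$ be the field $\mathbb Z(p)$ of integers modulo an odd prime $p$, or
the field $\mathbb Q$, with the discrete topology. Characteristic functions are
again defined on the character group $Y$.

\begin{theorem}[{\cite[Theorems 4.1 and 4.3]{F}}]
Suppose that the $X$-valued random variables $\xi_1,\dots,\xi_4$ are
independent, their characteristic functions have no zeros, and
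$a_2,a_3,b_2,b_3\in X$ are nonzero. Then assertions {\rm(I)} and {\rm(II)} of
Theorem \ref{thP} hold. If $X=\mathbb Q$, $a_2b_3=a_3b_2$, $a_2\ne-a_3$, and
$\xi_2$, $\xi_3$ have the same distribution, then $(L_1,L_2)$ determines every
$\xi_j$ up to shift.
\end{theorem}

\begin{proof}
The group $Y$ is compact because $X$ is discrete. It is a vector space over a
field in which $2\ne0$, so $2Y=Y$. Thus (\ref{Y}) holds, and items 1 and 2 of
the preceding proof apply unchanged.

In the last assertion $\alpha=\beta\ne-1$, so the coefficients satisfy the
conditions of Theorem \ref{thR}. Regard the $\xi_j$ and $\eta_j$ as real random
variables. Their ordinary characteristic functions have no zeros, since
$x\mapsto e^{ixy}$ is a character of $\mathbb Q$ for each real $y$. By Theorem
\ref{thR}, $\eta_j$ is distributed as $\xi_j+x_j$ for some real $x_j$. Both
$\xi_j$ and $\eta_j$ take rational values, so $x_j\in\mathbb Q$.
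\end{proof}

\end{document}
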